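\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newcommand{\mass}[1]{\|#1\|_1}
\newcommand{\hf}{\hat f}

\begin{document}
\title{The number of Newton iterations\\ needed for computing\\
maximum likelihood estimates in mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum likelihood estimates in mixture models are often computed by a Newton
procedure that solves a sequence of quadratic problems over the cone of
mixtures. We ask how many of these problems are needed, in the worst case, for
a sample of size $n$. With the usual backtracking the number can be of order
$n$, already in Gaussian deconvolution. For convex density estimation with the
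best possible step lengths it is $n^{1/3}$, up to a logarithmic factor. We then
replace a square in the quadratic problem by the square of a positive part. The
resulting algorithm converges geometrically with ratio $5/6$, in every mixture
model and for every sample, and it reaches accuracy $\epsilon$ in
$O(\log n+\log\log(1/\epsilon))$ iterations.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Many maximum likelihood (ML) estimates are computed by repeatedly solving a
weighted least squares problem. In a regular parametric model, a few
repetitions from a reasonable starting value are enough, however large the
sample is. In a nonparametric mixture model this is much less clear. The fitted
density can be far too small at a few observations without much effect on the
average log likelihood, and at these observations a quadratic approximation of
the logarithm is poor.

Nevertheless, Newton procedures are among the most successful algorithms for
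mixture models. \textsc{Groeneboom, Jongbloed and Wellner (2004)} approximate
the log likelihood by a quadratic function and optimize this over the cone of
mixtures with their {\it support reduction algorithm}. They then move towards
the solution with a step length that makes the procedure monotone. They report
that this works considerably better than applying support reduction to the
likelihood itself. We study the number of Newton iterations in this procedure.
General optimization theory gives a bound of order $n$, and bounds of order
$\sqrt n$, up to logarithms, for path following methods. We show that a power
of $n$ cannot be avoided by any choice of step lengths, and that a small change
in the quadratic problem brings the number down to order $\log n$. Only the
number of quadratic problems is counted; the cost of solving one of them is not
our subject.

Section \ref{sec:newton} describes the procedure, introduces the error measure
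that we use and reviews earlier work.

In section \ref{sec:onesided} we introduce the {\it one-sided Newton
algorithm} and prove the main result, theorem \ref{th:main}. Each iteration
multiplies the error measure by at most $5/6$. No smoothness, identifiability
or nondegeneracy of the model is needed, and the parameter set may be a grid or
a continuum.

The remaining sections concern the unmodified procedure. Section
\ref{sec:short} contains an estimate for short steps. In section
\ref{sec:convex} we show that for the ML estimate of a convex density, order
$n^{1/3}$ iterations can be necessary for all step lengths, and that
$O(n^{1/3}\log^{4/3}n)$ suitably short steps are sufficient for every sample.
Section \ref{sec:gauss} gives a Gaussian deconvolution problem in which
backtracking needs more than $n/2$ iterations.

\section{Newton-type algorithms}
\label{sec:newton}
Let $\{f_\theta:\theta\in\Theta\}$ be a family of probability densities, and
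let
$$
C=\left\{\int_\Theta f_\theta\,d\mu(\theta)\,:\,\mu
\mbox{ a finite positive measure on }\Theta\right\}.
$$
For $h\in C$, the integral $\mass h$ is the total mass of the mixing measure.
Given observations $x_1,\ldots,x_n$, ties allowed, we write
$Ph=n^{-1}\sum_ih(x_i)$. Let $C_+$ consist of the elements of $C$ that are
positive at all observations. The ML estimate $\hf$ minimizes
$$
\phi(f)=\mass f-P\log f
$$
over $C$. We make one assumption throughout.

\medskip\noindent
{\bf Assumption A:} the set
$\{(f_\theta(x_1),\ldots,f_\theta(x_n)):\theta\in\Theta\}\cup\{0\}$ is compact,
and $C_+$ is not empty.

\medskip\noindent
Its only purpose is to ensure that the extrema below are attained. The
compactness holds if $\Theta$ is finite, and in the following examples.

\medskip\noindent
{\bf Example 1.} {\it (convex decreasing density)}\\
Let $\Theta=(0,\infty)$ and $f_\theta(x)=2(\theta-x)_+/\theta^2$ for $x>0$.
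Then $C$ is the set of nonnegative, convex and integrable functions on
$(0,\infty)$. The estimator is studied in \textsc{Groeneboom, Jongbloed and
Wellner (2001)}.\hfill$\Box$

\medskip\noindent
{\bf Example 2.} {\it (Gaussian deconvolution)}\\
Let $\Theta\subset\mathbb R$ be closed and $f_\theta(x)=\gamma(x-\theta)$,
where $\gamma$ is the standard normal density.\hfill$\Box$

\medskip
The derivative of $\phi$ at $f\in C_+$ in the direction $h$ is
$D_\phi(h;f)=\int h-P(h/f)$. At $\hf$ it is nonnegative for $h\in C$ and zero
for $h=\hf$. This gives the familiar conditions (see \textsc{Lindsay (1995)})
\begin{equation}
\label{eq:mle}
P(h/\hf)\le\mass h\ \mbox{ for all }h\in C,\qquad \mass\hf=1.
\end{equation}
We measure the error of $f\in C_+$ by
$$
\Psi(f)=-D_\phi(\hf-f;f)=P(\hf/f)+\mass f-2 .
$$
This quantity bounds the error in $\phi$, and it is more sensitive than $\phi$
to observations where $f$ is too small. It is also related to
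$$
d(f)=-\inf_{\theta\in\Theta}D_\phi(f_\theta;f)
=\sup_{\theta\in\Theta}P(f_\theta/f)-1,
$$
on which the customary stopping rule is based.

\begin{lemma}
\label{lem:psi}
Let $f\in C_+$, $w=\hf/f$ and $\chi=(w-1)^2/w$. Then
\begin{equation}
\label{eq:psi}
\phi(f)-\phi(\hf)\le\Psi(f)\qquad\mbox{and}\qquad
P(w-2)_+\le P\chi\le\Psi(f).
\end{equation}
Moreover, $d(f)\le n\Psi(f)+\sqrt{n\Psi(f)}$, and $\Psi(f)\le d(f)$ if
$\mass f\le1$.
\end{lemma}
\begin{pf}
We have $\phi(f)-\phi(\hf)=P\log w+\mass f-1$ and $\log w\le w-1$. Since
$\chi=w-2+1/w$, we have $(w-2)_+\le\chi$ and
\begin{equation}
\label{eq:split}
\Psi(f)=P\chi+\bigl(\mass f-P(1/w)\bigr).
\end{equation}
The last term is nonnegative by (\ref{eq:mle}), which proves (\ref{eq:psi}).
Also by (\ref{eq:mle}), $d(f)\le t$ for $t=\max_iw(x_i)-1$. As
$t^2/(1+t)\le n\Psi(f)$, we get $t\le n\Psi(f)+\sqrt{n\Psi(f)}$. The final
statement follows from $P(\hf/f)\le1+d(f)$.
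\end{pf}

A density $f^{(0)}$ with $\Psi(f^{(0)})\le n$ is always available. Let
$\theta_i$ maximize $f_\theta(x_i)$ and take
\begin{equation}
\label{eq:start}
f^{(0)}=\frac1n\sum_{i=1}^nf_{\theta_i},
\end{equation}
so that $\hf\le nf^{(0)}$ at the observations. In the same way, if $\Theta$ has
$N$ elements, equal weights on $\Theta$ give $\Psi(f^{(0)})\le N$.

The second order Taylor polynomial of $-\log r$ at $r=1$ is
$\frac12(2-r)^2-\frac12$. Up to an additive constant, the quadratic
approximation of $\phi$ at $f\in C_+$ is therefore
$$
\phi_q(g;f)=\mass g+\tfrac12P\bigl[(2-g/f)^2\bigr].
$$
We call a minimizer $g$ of $\phi_q(\cdot\,;f)$ over $C$ a {\it Newton point} of
$f$. The procedure in section 7 of \textsc{Groeneboom, Jongbloed and Wellner
(2004)} replaces $f$ by $f+\lambda(g-f)$. We consider step lengths
$\lambda\in(0,1]$ and refer to this procedure as the {\it ordinary} Newton
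algorithm.

Quadratic approximations were used in optimal design by \textsc{Atwood (1976)}.
\textsc{Wang (2007)} writes the Newton problem for mixtures as a regression on
the constant $2$, as we did above, and combines it with the addition of several
support points at a time. The mix-SQP algorithm of \textsc{Kim, Carbonetto,
Stephens and Anitescu (2020)} is the ordinary algorithm on a grid, with
backtracking and a low rank approximation of the likelihood matrix.

Bounds for the number of iterations come from the self-concordance of $n\phi$,
in the sense of \textsc{Nesterov and Nemirovskii (1994)}. Until quadratic
convergence sets in, a damped step decreases $n\phi$ by a constant. This leads
to a bound of order $n(\phi(f^{(0)})-\phi(\hf))$; for constrained problems see
\textsc{Tran-Dinh, Kyrillidis and Cevher (2015)} and \textsc{Liu, Cevher and
Tran-Dinh (2020)}. Path following replaces bounds of this kind by their square
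roots, up to logarithms. This is classical for barriers, and was shown for
general self-concordant functions by \textsc{Dvurechensky and Nesterov (2024)}.
\textsc{Karimireddy, Stich and Jaggi (2018)} obtain global linear rates for
Newton methods. These depend on the variation of the Hessian over a level set,
for which there is no uniform bound in our setting. For Example 2,
\textsc{Polyanskiy and Sellke (2025)} give a certified algorithm whose cost
grows like $\log\log(1/\epsilon)$, after an initial phase of data dependent
length.

Our lower bounds have precedents in linear programming. \textsc{Powell (1993)}
shows that Karmarkar's algorithm can take order $n$ iterations, and
\textsc{Todd and Ye (1996)} prove a lower bound of order $n^{1/3}$ for long step
primal-dual methods. We do not use these constructions.

\section{The one-sided Newton algorithm}
\label{sec:onesided}
The function $(2-r)^2$ increases for $r>2$, whereas $-\log r$ decreases. Thus
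$\phi_q$ penalizes a candidate for more than doubling the likelihood of an
observation. As section \ref{sec:convex} will show, a single observation can
hold up the whole algorithm in this way. We remove the penalty and define
$$
\phi_+(g;f)=\mass g+\tfrac12P\bigl[(2-g/f)_+^2\bigr].
$$
A minimizer of $\phi_+(\cdot\,;f)$ over $C$ is called a {\it one-sided Newton
point} of $f$.

Finding it is again a quadratic problem over a cone, since
$$
\phi_+(g;f)=\min_{z_1,\ldots,z_n\ge0}\left\{\mass g+
\frac1{2n}\sum_{i=1}^n\left(2-\frac{g(x_i)}{f(x_i)}+z_i\right)^2\right\}.
$$
In the language of support reduction, $n$ vertices of mass zero have been
added. They do not enlarge the linear systems. In an unrestricted minimization,
an active $z_i$ is eliminated by leaving the $i$-th term out of the sum of
squares.

\bigskip\hrule\medskip
\noindent{\large\bf One-sided Newton algorithm}
\medskip\hrule\medskip
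\noindent{\bf Input:}\\
$\eta>0$: tolerance;\\
$f\in C_+$: a density, for instance (\ref{eq:start});
\begin{tabbing}
{\bf be}\={\bf gin}\\
\>{\bf while} $d(f)>\eta$ {\bf do}\\
\>{\bf be}\={\bf gin}\\
\>\>$g:=$ a minimizer of $\phi_+(\cdot\,;f)$ over $C$;\\
\>\>{\bf if} $\max_i|g(x_i)/f(x_i)-1|\le\frac12$ {\bf then} $f:=g$
{\bf else} $f:=f+\frac13(g-f)$;\\
\>{\bf end};\\
{\bf end.}
\end{tabbing}
\hrule\bigskip

The next three lemmas hold for both algorithms. In them, $f\in C_+$ and $g$ is
a Newton point of $f$ of either kind. At the observations we define
$$
w=\hf/f,\qquad s=g/f-1,\qquad
\sigma=\left\{\begin{array}{ll}
s&\mbox{in the ordinary case,}\\
\min(s,1)&\mbox{in the one-sided case.}
\end{array}\right.
$$
Note that $-1\le\sigma\le s$.

\begin{lemma}
\label{lem:char}
We have
\begin{equation}
\label{eq:char}
P\bigl[(1-\sigma)h/f\bigr]\le\mass h\ \mbox{ for all }h\in C,\qquad
\mass g=1-P\sigma^2 .
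\end{equation}
Equality holds for $h=f_\theta$, for almost all $\theta$ with respect to the
mixing measure of $g$.
\end{lemma}
\begin{pf}
The derivative of the local criterion at $g$ in the direction $h\in C$ is
$\mass h-P[(1-\sigma)h/f]$. It is nonnegative, and it vanishes for $h=g$.
Furthermore $(1-\sigma)(1+s)=1-\sigma^2$, because $\sigma=s$ or $\sigma=1$. The
last statement follows since the derivative is linear in $h$.
\end{pf}

Taking $h=\hf$ and $h=f$ in (\ref{eq:char}) gives
\begin{equation}
\label{eq:tests}
P(w\sigma)\ge Pw-1\qquad\mbox{and}\qquad P\sigma\ge1-\mass f .
\end{equation}

\begin{lemma}
\label{lem:step}
Let $\lambda\in(0,1]$ be such that $\tilde f=f+\lambda(g-f)\in C_+$. Then
\begin{equation}
\label{eq:step}
\Psi(\tilde f)\le\Psi(f)-\lambda\Delta+
\lambda^2P\left[\frac{w\sigma^2}{1+\lambda\sigma}\right],
\end{equation}
where $\Delta=P(w\sigma)+P\sigma^2+\mass f-1$ satisfies
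\begin{equation}
\label{eq:delta}
\Delta\ge P\sigma^2+\Psi(f)\qquad\mbox{and}\qquad
\Delta\ge P\sigma^2+P[(w-1)\sigma].
\end{equation}
If $\lambda\sigma\ge-\frac12$ at all observations, then also
$\phi(\tilde f)\le\phi(f)$.
\end{lemma}
\begin{pf}
By (\ref{eq:char}), $\mass{\tilde f}-\mass f=\lambda(1-P\sigma^2-\mass f)$. At
the observations,
$$
\frac{\hf}{\tilde f}=\frac w{1+\lambda s}\le\frac w{1+\lambda\sigma}
=w-\lambda w\sigma+\frac{\lambda^2w\sigma^2}{1+\lambda\sigma}.
$$
Together these give (\ref{eq:step}), and (\ref{eq:delta}) restates
(\ref{eq:tests}). Finally, $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$. Under the
last condition, (\ref{eq:tests}) therefore yields
$$
\phi(\tilde f)-\phi(f)\le\lambda\bigl(1-\mass f-P\sigma\bigr)
-(\lambda-\lambda^2)P\sigma^2\le0 .
$$
\end{pf}

\begin{lemma}
\label{lem:full}
Let $\kappa=\max_i|s(x_i)|$. If $\kappa\le\frac12$, then
$$
\Psi(g)\le\min\left\{\tfrac34\Psi(f),\ \tfrac{27}4\,n\Psi(f)^2\right\}.
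$$
If $\Psi(f)\le1/(9n)$, then $\kappa\le\frac12$.
\end{lemma}
\begin{pf}
We first show that, whatever the value of $\kappa$,
\begin{equation}
\label{eq:decr}
P\sigma^2\le\tfrac94\Psi(f).
\end{equation}
Put $u=1/w$, so that $\chi=(1-u)^2/u$. By (\ref{eq:char}) and (\ref{eq:mle}),
$1-P\sigma^2\ge P(g/\hf)\ge P[(1+\sigma)u]$. With the second inequality in
(\ref{eq:tests}) this gives
$$
P\sigma^2\le\mass f-Pu+P[\sigma(1-u)].
$$
We claim that $\sigma(1-u)-\frac12\sigma^2\le\frac98\chi$. For $u\le2$ the left
side is at most $\frac12(1-u)^2\le\chi$. For $u>2$ its maximum over
$\sigma\ge-1$ is $u-\frac32=\frac98\chi-(u-3)^2/(8u)$. Hence
$P\sigma^2\le2(\mass f-Pu)+\frac94P\chi$, and (\ref{eq:decr}) follows from
(\ref{eq:split}).

If $\Psi(f)\le1/(9n)$, then $\max_i\sigma(x_i)^2\le nP\sigma^2\le\frac14$. So
$s=\sigma$ and $\kappa\le\frac12$.

Now suppose that $\kappa\le\frac12$. Put $w'=\hf/g=w/(1+s)$ and
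$A=P[s^2(w'-1)]$. Lemma \ref{lem:step} with $\lambda=1$ gives
$0\le\Psi(g)\le A$. By the Cauchy--Schwarz inequality and (\ref{eq:psi}),
$$
A^2\le P\left[\frac{(w'-1)^2}{w'}\right]P(s^4w')\le A\,\kappa^2(A+Ps^2).
$$
Therefore $\Psi(g)\le A\le\frac43\kappa^2Ps^2\le3\kappa^2\Psi(f)$. It remains
to use $\kappa^2\le\frac14$ and $\kappa^2\le nPs^2\le\frac94n\Psi(f)$.
\end{pf}

\begin{theorem}
\label{th:main}
Let $f^{(0)},f^{(1)},\ldots$ be generated by the one-sided Newton algorithm.
Then $\phi(f^{(k)})$ is nonincreasing and
$\Psi(f^{(k+1)})\le\frac56\Psi(f^{(k)})$, so that
$$
\phi(f^{(k)})-\phi(\hf)\le\left(\tfrac56\right)^k\Psi(f^{(0)}).
$$
If $\Psi(f^{(0)})\le n$, as is the case for (\ref{eq:start}), then
$$
\Psi(f^{(k+j)})\le\frac1n\left(\tfrac34\right)^{2^j}\qquad
\mbox{for all }k\ge11\log n+13\mbox{ and }j\ge0 .
$$
In that case the error in $\phi$ is at most $\epsilon$ after
$O(\log n+\log\log(1/\epsilon))$ iterations, and the algorithm stops after
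$O(\log n+\log\log(1/\eta))$ iterations. The implied constants are absolute.
\end{theorem}
\begin{pf}
Both kinds of step have $\lambda\sigma\ge-\frac12$, so $\phi$ does not increase.
A full step multiplies $\Psi$ by at most $\frac34$, by lemma \ref{lem:full}.
For $\lambda=\frac13$ we have $\lambda^2/(1+\lambda\sigma)\le\frac16$, and
lemma \ref{lem:step} gives
\begin{equation}
\label{eq:key}
\Psi(\tilde f)\le\tfrac23\Psi(f)+\tfrac16P\bigl[\sigma^2(w-2)\bigr]
\le\tfrac23\Psi(f)+\tfrac16P(w-2)_+\le\tfrac56\Psi(f).
\end{equation}
The middle inequality uses $\sigma^2\le1$. This is the only place where we need
the Newton point to be one-sided.

If $\Psi(f^{(0)})\le n$ and $k\ge11\log n+13$, then
$\Psi(f^{(k)})\le(5/6)^kn\le1/(9n)$. By lemma \ref{lem:full}, all later steps
are full. The quantity $\frac{27}4n\Psi$ is at most $\frac34$ at iteration $k$,
and after each further step it is at most the square of its previous value. The
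remaining statements follow from lemma \ref{lem:psi}.
\end{pf}

\noindent{\bf Remark.} For starting values with $\Psi(f^{(0)})\le n$, the order
$\log n$ cannot be improved by other step lengths in $(0,1]$. Take two
generators with disjoint supports, each containing half of the sample, and
start with weights $1/n$ and $1-1/n$. A Newton point of either kind at most
doubles each weight, so $\log_2n-O(1)$ iterations are needed.

\medskip\noindent{\bf Remark.} The quadratic problems need not be solved
exactly. Suppose only that $P[(1-\sigma)f_\theta/f]\le1+\zeta$ for all $\theta$
and $\mass g\le1-P\sigma^2+\zeta$. This adds $\frac23\zeta$ to the bounds in
(\ref{eq:key}). Steps of length $\frac13$ then give
$\Psi(f^{(k)})\le(5/6)^k\Psi(f^{(0)})+4\zeta$.

\medskip\noindent{\bf Remark.} Inequality (\ref{eq:key}) carries over to
$D$-optimal design. There the generators are positive semidefinite $p\times p$
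matrices, $\mass\cdot$ is replaced by the mass of the design measure, and $P$ by
$p^{-1}{\rm tr}$. Read $h/f$ as $f^{-1/2}hf^{-1/2}$, and apply scalar functions
to the eigenvalues. Then (\ref{eq:mle}), (\ref{eq:psi}) and (\ref{eq:char})
hold with the same proofs. The matrices $w$ and $\sigma$ need not commute, but
(\ref{eq:key}) only requires
$$
(I+s/3)^{-1}\preceq I-\sigma/3+\sigma^2/6\qquad\mbox{and}\qquad
{\rm tr}[\sigma^2(w-2I)]\le{\rm tr}(w-2I)_+ .
$$
The first is a scalar inequality for the eigenvalues of $s$. The second follows
from $0\preceq\sigma^2\preceq I$.

\section{Short steps in the ordinary algorithm}
\label{sec:short}
For an ordinary Newton point, (\ref{eq:char}) only tells us that
$|s|\le\sqrt n$ at the observations. Large values of $s$ can be compensated for
by short steps. The next lemma makes this precise. It also shows that little is
lost when a step turns out not to be short enough.

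\begin{lemma}
\label{lem:short}
Let $g$ be an ordinary Newton point of $f\in C_+$. Let $M\ge2$,
$\lambda=1/(6M)$ and $\tilde f=f+\lambda(g-f)$. Then
$\Psi(\tilde f)\le(1+3\lambda)\Psi(f)$. If $\max_is(x_i)\le M$, then
$\Psi(\tilde f)\le(1-\lambda/2)\Psi(f)$.
\end{lemma}
\begin{pf}
Write $\Psi=\Psi(f)$, $v=(w-2)_+$ and $e=\min(w-1,1)$, so that $w-1=v+e$ and
$w\le2+v$. We have $Pv\le\Psi$. Also $e^2\le2\chi$, as one sees by treating
$w\le2$ and $w>2$ separately. Since $-es\le\frac12s^2+\chi$, the second
inequality in (\ref{eq:delta}) gives
\begin{equation}
\label{eq:vs}
P(vs)\le\Delta-\tfrac12Ps^2+\Psi .
\end{equation}
For $s\ge-1$ we have
$\lambda s^2/(1+\lambda s)=s-s/(1+\lambda s)\le s+1/(1-\lambda)$. Using
$\lambda\le\frac1{12}$ and (\ref{eq:vs}), we get
$$
\lambda P\left[\frac{ws^2}{1+\lambda s}\right]\le
\frac{2\lambda}{1-\lambda}Ps^2+P(vs)+\frac{\Psi}{1-\lambda}\le\Delta+3\Psi .
$$
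The first statement now follows from (\ref{eq:step}).

If $-1\le s\le M$, then $s^2\le(M-1)s+M$. By (\ref{eq:vs}) and the first
inequality in (\ref{eq:delta}),
$$
P(ws^2)\le2Ps^2+(M-1)(\Delta+\Psi)+M\Psi\le(3M-2)\Delta .
$$
As $\lambda/(1-\lambda)=1/(6M-1)$, the last term in (\ref{eq:step}) is at most
$\lambda\Delta/2$. Hence
$\Psi(\tilde f)\le\Psi-\lambda\Delta/2\le(1-\lambda/2)\Psi$.
\end{pf}

The choice $M=\sqrt n$ gives $O(\sqrt n\log n)$ iterations in any model, the
order familiar from path following. For convex densities we can determine the
exact exponent.

\section{ML estimation of a convex density}
\label{sec:convex}
In this section we consider the ordinary algorithm in Example 1. Since
$f_\theta(x)$ is maximal at $\theta=2x$,
\begin{equation}
\label{eq:env}
xh(x)\le\tfrac12\mass h\qquad\mbox{for all }h\in C\mbox{ and }x>0 .
\end{equation}
Let $g$ be a Newton point of $f\in C_+$. We call the support points of its
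mixing measure {\it knots}. The numbers $\rho_l=(1-s(x_l))/(nf(x_l))$ satisfy
\begin{equation}
\label{eq:rho}
n\rho_l\,g(x_l)=1-s(x_l)^2\le1\qquad\mbox{and}\qquad n\rho_l\,f(x_l)\le2 .
\end{equation}

\begin{lemma}
\label{lem:knots}
The function $g$ has finitely many knots. If $b$ is a knot and $0<x<b$, then
\begin{equation}
\label{eq:ka}
\sum_{l=1}^n\rho_l\min\left\{1,\frac{(b-x_l)_+}{b-x}\right\}>0 .
\end{equation}
If $a<b$ are knots, then
\begin{equation}
\label{eq:kb}
\tfrac12(b-a)^2\le\sum_{l\,:\,a<x_l<b}\rho_l(b-x_l).
\end{equation}
\end{lemma}
\begin{pf}
By lemma \ref{lem:char}, the continuous function
$Q(\theta)=\frac12\theta^2-\sum_l\rho_l(\theta-x_l)_+$ is nonnegative and
vanishes at the knots. It is strictly convex on each of the intervals into which
the observations divide $(0,\infty)$, so it has finitely many zeros. The
inequality $Q(x)\ge Q(b)$ says that the sum in (\ref{eq:ka}) is at least
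$(b+x)/2$. For (\ref{eq:kb}), note that $Q'(a+)\ge0$ and
$$
0=Q(b)-Q(a)=Q'(a+)(b-a)+\tfrac12(b-a)^2-\sum_{l\,:\,a<x_l<b}\rho_l(b-x_l).
$$
\end{pf}

We start with the lower bound. Most of our sample will be at the point $1$,
where it asks for a knot at $2$. On its way there, the knot has to pass a row of
isolated observations at which the current density is small. It can pass only
two of them in each iteration.

\begin{theorem}
\label{th:lower}
For each $n\ge2^{15}$ there are a sample of size $n$ and a density
$f^{(0)}\in C_+$ with $\Psi(f^{(0)})\le1$ such that the following holds. For
$k\ge0$, let $g^{(k)}$ be an ordinary Newton point of $f^{(k)}$, and let
$f^{(k+1)}\in C_+$ be any convex combination of
$f^{(0)},g^{(0)},\ldots,g^{(k)}$. Then
$$
\phi(f^{(k)})-\phi(\hf)>\tfrac1{10}\qquad\mbox{for all }k\le n^{1/3}/64-1 .
$$
\end{theorem}
\begin{pf}
Define
$$
m=\lfloor n^{1/3}/32\rfloor,\qquad\beta=\frac1{4m},\qquad
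\tau=\frac4{n\beta}=\frac{16m}n .
$$
Place $n-m$ observations at $1$, and one at each of the points
$y_j=\frac54+j\beta$, $1\le j\le m$. Note that $y_m=\frac32$. The sets
$$
K_j=\left\{f\in C\,:\,\mass f\le1,\ f(1)\ge\tfrac16,\ f(y_j)\le\tau\right\}
$$
are convex and increase with $j$. Take $f^{(0)}=(1-\tau)f_{5/4}+\tau f_2$. Then
$f^{(0)}(1)\ge\frac8{25}$ and $\tau/4\le f^{(0)}(y_j)\le\tau/2$, so
$f^{(0)}\in K_1\cap C_+$. By (\ref{eq:env}), $\hf\le\frac12$ at the
observations. Hence $P(\hf/f^{(0)})\le\frac{25}{16}+2m/(n\tau)=\frac{27}{16}$,
and $\Psi(f^{(0)})\le1$.

Let $j\le m-2$, and let $g$ be a Newton point of some $f\in K_j\cap C_+$. We
show in three steps that $g\in K_{j+2}$. By (\ref{eq:char}) we already have
$\mass g\le1$.

\medskip\noindent{\it Step 1: $g(1)\ge\frac16$.}
Apply (\ref{eq:char}) to $h=f_{5/4}$, which vanishes at all $y_l$. Since
$(1-m/n)f_{5/4}(1)\ge\frac3{10}$, we get
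$g(1)\ge f(1)\bigl(2-\frac{10}3f(1)\bigr)$. The right side is concave in
$f(1)\in[\frac16,\frac12]$, and it is at least $\frac16$ at both end points.

\medskip\noindent{\it Step 2: the first knot $a>1$ of $g$ satisfies
$a\le y_{j+1}$.}
This knot exists by step 1. Suppose that $a>y_{j+1}$. Then
$(a-y_j)/(a-1)\ge\beta/(y_{j+1}-1)\ge2\beta$. Since $g$ is linear on $[1,a]$,
$$
g(x)\ge\frac{a-x}{6(a-1)}\ge\frac\beta3\cdot\frac{a-x}{a-y_j}
\qquad\mbox{for }1\le x\le a .
$$
Consider the sum (\ref{eq:ka}) with $b=a$ and $x=y_j$. By (\ref{eq:rho}), the
observations at $1$ together contribute at most $1/g(1)\le6$. Each $y_l$ with
$l\ne j$ contributes at most $3/(n\beta)$, and these bounds add up to less than
$12m^2/n\le1$. Since $\tau\le\beta/24$, the contribution of $y_j$ is
$$
\frac{2f(y_j)-g(y_j)}{nf(y_j)^2}\le-\frac{\beta/3-2\tau}{n\tau^2}
\le-\frac\beta{4n\tau^2}=-\frac n{2^{12}m^3}\le-8 .
$$
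So the sum is negative, which contradicts (\ref{eq:ka}).

\medskip\noindent{\it Step 3: $g(y_{j+2})\le\tau$.}
Put $z=a+\beta\le y_{j+2}$. As $g$ is nonincreasing, it suffices to show that
$g(z)\le\tau$. We may assume that $g(z)>0$. Let $b$ be the first knot larger
than $z$. Since $g$ is linear on $[z,b]$, we have $g(x)\ge g(z)(b-x)/(b-a)$ on
$[a,b]$. The interval $(a,b)$ contains at most $1+(b-a)/\beta\le2(b-a)/\beta$
observations. By (\ref{eq:kb}) and (\ref{eq:rho}),
$$
\tfrac12(b-a)^2\le\frac{2(b-a)}\beta\cdot\frac{b-a}{ng(z)},
$$
that is, $g(z)\le\tau$.

\medskip
By induction, $f^{(k)}\in K_{2k+1}\subset K_m$ as long as $2k+1\le m$. This
includes all $k\le n^{1/3}/64-1$. It remains to bound $\phi$ from below on
$K_m$.

For $f\in K_m$, the function $(f-\tau)_+$ belongs to $C$ and vanishes on
$[\frac32,\infty)$. It is therefore a mixture of functions $f_\theta$ with
$\theta\le\frac32$, and for these $f_\theta(1)\le\frac49$. Since
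$\mass f\ge2f(1)\ge\frac13$, we get
$f(1)\le\tau+\frac49\mass f\le(\frac49+3\tau)\mass f$. Hence
$$
\phi(f)\ge\mass f-\log f(1)\ge1-\log(\tfrac49+3\tau).
$$
On the other hand, $\phi(\hf)\le\phi(f_2)\le1+(1+m/n)\log2$. As
$\tau\le2^{-11}$ and $\log\frac98>0.117$, the difference exceeds $\frac1{10}$.
\end{pf}

The theorem covers every choice of step lengths in $(0,1]$, including a choice
made with knowledge of $\hf$. Its constants are small, so its content is
asymptotic. From the same starting value, the one-sided algorithm reaches
accuracy $\frac1{10}$ within $13$ iterations for every $n$.

Next we show that the exponent $\frac13$ is exact. A large value of $s$ at one
observation forces the iterate to grow on a whole interval, and this cannot
happen often.

\begin{theorem}
\label{th:upper}
There is an absolute constant $c\ge1$ with the following property. Take any
sample of size $n\ge9$ in $(0,\infty)$ and any density $f^{(0)}\in C_+$ with
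$\Psi(f^{(0)})\le n$. Run the ordinary Newton algorithm with constant step
length $\lambda=1/(6M)$, where $M=c(n\log n)^{1/3}$. Then $\phi(f^{(k)})$ is
nonincreasing, and
$$
\Psi(f^{(T)})\le n^{-2}\qquad\mbox{for}\qquad
T=\lceil8\lambda^{-1}\log n\rceil=O(n^{1/3}\log^{4/3}n).
$$
From there, $O(\log\log(1/\epsilon))$ full steps give $\Psi\le\epsilon$.
\end{theorem}
\begin{pf}
Monotonicity follows from lemma \ref{lem:step}, and the last statement from
lemma \ref{lem:full}. Call iteration $k<T$ {\it exceptional} if $s(x_i)>M$ for
some $i$. Let $B$ be the number of exceptional iterations. By lemma
\ref{lem:short},
\begin{equation}
\label{eq:count}
\Psi(f^{(T)})\le n\exp\left(-\tfrac12\lambda(T-B)+3\lambda B\right)
\le n^{-3}\exp\left(\tfrac72\lambda B\right).
\end{equation}
We will prove that $B\le c_1M^{-2}n\log^2n$, with $c_1$ an absolute constant
that does not depend on $c$. For large $c$ this makes
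$\frac72\lambda B\le\log n$, and the theorem follows.

All iterates and Newton points have mass at most one. Taking $h=f_{2x_i}$ in
(\ref{eq:mle}) gives $x_i\hf(x_i)\ge1/(2n)$. From $\Psi(f^{(0)})\le n$ we get
$\hf(x_i)\le n(n+1)f^{(0)}(x_i)$. So $x_if^{(0)}(x_i)\ge n^{-4}$. Since
$\lambda\le\frac1{12}$, we have $(1-\lambda)^T\ge n^{-9}$, and therefore
\begin{equation}
\label{eq:floor}
x_if^{(k)}(x_i)\ge\delta:=n^{-13}\qquad\mbox{for all $i$ and all $k\le T$}.
\end{equation}

\noindent{\it Step 1: an interval for each exceptional iteration.}
Fix an exceptional $k$, write $f=f^{(k)}$, and let $g=g^{(k)}$ be its Newton
point. Choose $i$ with $s(x_i)>M$. Each knot to the right of $x_i$ makes a
positive contribution to $g(x_i)$. Let $b$ be a median knot for these
contributions. Thus the knots in $(x_i,b]$ contribute at least $g(x_i)/2$, and
so do the knots in $[b,\infty)$. Put $L=b-x_i$. The inequality
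$$
\frac{\theta-x}{\theta-x_i}\ge\frac{b-x}L
$$
holds for $\theta$ in the first group if $x\le x_i$, and for $\theta$ in the
second group if $x_i\le x\le b$. Hence
\begin{equation}
\label{eq:tri}
g(x)\ge g(x_i)\frac{(b-x)_+}{2L}\qquad\mbox{for all }x>0 .
\end{equation}
Integrating, and using $g(x_i)\ge f(x_i)\ge\delta/x_i$, we find
$Lx_i\ge\delta b^2/4$. As $L$ and $x_i$ are at most $b$,
\begin{equation}
\label{eq:scales}
L\ge\delta b/4\qquad\mbox{and}\qquad x_i\ge\delta b/4 .
\end{equation}
Define $I_k=[x_i,x_i+L/2]$.

\medskip\noindent{\it Step 2: each $y>0$ belongs to $O(\log n)$ of the
intervals $I_k$.}
The sequence
$$
U_k=\delta+(1-\lambda)^{-k}yf^{(k)}(y),\qquad0\le k\le T,
$$
lies in $[n^{-13},n^9]$ by (\ref{eq:env}). Its increments
$U_{k+1}-U_k=(1-\lambda)^{-k-1}\lambda yg^{(k)}(y)$ are nonnegative. Suppose
that $k$ is exceptional and $y\in I_k$. Then (\ref{eq:tri}) gives
$\lambda g(y)\ge\lambda g(x_i)/4\ge f(x_i)/24$. Furthermore, $yf(x_i)$ is at
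least $yf(y)$, and it is at least $\delta$ by (\ref{eq:floor}). So
$U_{k+1}\ge\frac{49}{48}U_k$. This can happen at most
$22\log n/\log\frac{49}{48}$ times.

\medskip\noindent{\it Step 3: the intervals $I_k$ are large.}
We measure them with the functions
$$
p_l(y)=\frac{1\{0<y\le4nx_l/\delta^2\}}{\delta x_l/4+|y-x_l|},\qquad
1\le l\le n .
$$
These do not depend on $k$, and
$\int p_l\le2\log(1+16n/\delta^3)=O(\log n)$. In the setting of step 1, apply
(\ref{eq:ka}) with $x=x_i$ and multiply by $ng(x_i)$. By (\ref{eq:rho}),
$$
s(x_i)^2-1\le\sum_{l\ne i\,:\,x_l<b}t_l,\qquad\mbox{where}\quad
t_l=n\rho_l\,g(x_i)\min\left\{1,\frac{b-x_l}L\right\}.
$$
If $x_l\le\delta x_i/n$, then (\ref{eq:rho}), (\ref{eq:env}) and
(\ref{eq:floor}) give $t_l\le2g(x_i)/f(x_l)\le x_l/(\delta x_i)\le1/n$.

Now let $\delta x_i/n<x_l<b$. By (\ref{eq:scales}), each $y\in I_k$ satisfies
$y\le b\le4nx_l/\delta^2$ and
$\delta x_l/4+|y-x_l|\le\frac32(L+|x_i-x_l|)$. Using (\ref{eq:rho}) and
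(\ref{eq:tri}), we obtain
$$
t_l\le2\min\left\{\frac L{b-x_l},1\right\}\le\frac{4L}{L+|x_i-x_l|}
\le12\int_{I_k}p_l .
$$
Consequently,
$$
\tfrac12M^2\le M^2-2\le12\sum_{l=1}^n\int_{I_k}p_l .
$$
Summing over the exceptional iterations and using step 2 gives
$BM^2=O(n\log^2n)$, as required.
\end{pf}

We do not know whether some other mixture model forces an exponent larger than
$\frac13$ for all step lengths.

\section{Backtracking in Gaussian deconvolution}
\label{sec:gauss}
In practice one does not use steps as short as those in theorem
\ref{th:upper}. The usual rule tries $\lambda=1$ first, and accepts it if
\begin{equation}
\label{eq:armijo}
\phi(g)\le\phi(f)+\xi D_\phi(g-f;f).
\end{equation}
Here $\xi=0$ asks for monotonicity only, and the default in \textsc{Kim,
Carbonetto, Stephens and Anitescu (2020)} is $\xi=0.01$. With this rule, one
outlier can cost order $n$ iterations. The same happens with one-sided Newton
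points, so the step length rule of section \ref{sec:onesided} cannot be
replaced by backtracking.

\begin{prop}
\label{prop:gauss}
In Example 2, take $n-1$ observations at $0$ and one at $R=\sqrt n$, and let
$\Theta$ contain $0$ and $R$. Start at $f^{(0)}=\frac12(f_0+f_R)$, for which
$\Psi(f^{(0)})\le1$. Use Newton points of either kind and step lengths in
$(0,1]$, with $\lambda=1$ whenever (\ref{eq:armijo}) holds for a fixed
$\xi\in[0,\frac1{10}]$. Then, for all large $n$,
$$
\phi(f^{(k)})-\phi(\hf)>\tfrac1{10}\qquad\mbox{for }1\le k\le n/2 .
$$
\end{prop}
\begin{pf}
The bound on $\Psi(f^{(0)})$ follows from $\hf\le\gamma(0)\le2f^{(0)}$ at the
observations. Let $g$ be a Newton point of an iterate $f$. We have $g\ne0$,
since otherwise (\ref{eq:tests}) would give $\mass f\ge2$. By lemma
\ref{lem:char},
\begin{equation}
\label{eq:gauss}
\alpha_0\gamma(\theta)+\alpha_1\gamma(R-\theta)\le1\qquad
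\mbox{for all }\theta\in\Theta,
\end{equation}
with equality at the support points of the mixing measure of $g$. Here
$$
\alpha_0=\frac{(n-1)(1-\sigma(0))}{nf(0)},\qquad
\alpha_1=\frac{1-\sigma(R)}{nf(R)}.
$$

First take $f=f^{(0)}$ and let $n\to\infty$. Since $|\sigma(R)|\le\sqrt n$, we
have $\alpha_1\to0$. Comparing (\ref{eq:gauss}) at $0$ and at a support point
shows that $\alpha_0\gamma(0)\to1$ and that the support points tend to $0$
uniformly. As $f(0)\to\gamma(0)/2$, it follows that $s(0)\to\frac12$,
$\mass g\to\frac34$ and $\log g(R)=-n/2+o(n)$. Therefore
$$
\phi(g)-\phi(f)\to-\log\tfrac32+\tfrac12-\tfrac14<-0.15
\qquad\mbox{and}\qquad D_\phi(g-f;f)\to-\tfrac34 .
$$
So the full step is accepted, and $\log f^{(1)}(R)=-n/2+o(n)$.

Next we show that $g(R)\le\max\{2f(R),\gamma(R)\}$ in every iteration. Suppose
that $g(R)>2f(R)$. Then $\alpha_1\le0$, and equality in (\ref{eq:gauss}) at a
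support point forces $\alpha_0>0$. If $\gamma(R-\theta)>\gamma(R)$, the left
side of (\ref{eq:gauss}) is strictly smaller at $\theta$ than at $0$, so
$\theta$ is not a support point. Hence $g(R)\le\mass g\gamma(R)\le\gamma(R)$.

It follows that $\log f^{(k)}(R)\le-n/2+k\log2+o(n)$, uniformly in $k\ge1$. Put
$w=\hf/f^{(k)}$. By (\ref{eq:mle}) we have $\hf(R)\ge\gamma(0)/n$ and
$\mass{f^{(k)}}\ge P(1/w)$. Since $\log w+1/w-1\ge0$,
$$
\phi(f^{(k)})-\phi(\hf)\ge P\left[\log w+\frac1w-1\right]
\ge\frac{\log w(R)-1}n\ge\frac12-\frac kn\log2-o(1).
$$
For $k\le n/2$ the right side is at least $0.15-o(1)$.
\end{pf}

On this sample too, the algorithm of section \ref{sec:onesided} reaches
accuracy $\frac1{10}$ within $13$ iterations.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}

\item \textsc{Atwood, C.L. (1976)}. Convergent design sequences, for
sufficiently regular optimality criteria. {\sl Ann.\ Statist.} {\bf 4},
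1124--1138.

\item \textsc{Dvurechensky, P. and Nesterov, Yu. (2024)}. Improved global
performance guarantees of second-order methods in convex minimization.
arXiv:2408.11022.

\item \textsc{Groeneboom, P., Jongbloed, G. and Wellner, J.A. (2001)}.
Estimation of a convex function: characterizations and asymptotic theory.
{\sl Ann.\ Statist.} {\bf 29}, 1653--1698.

\item \textsc{Groeneboom, P., Jongbloed, G. and Wellner, J.A. (2004)}. The
support reduction algorithm for computing nonparametric function estimates in
mixture models. arXiv:math/0405511.

\item \textsc{Karimireddy, S.P., Stich, S.U. and Jaggi, M. (2018)}. Global
linear convergence of Newton's method without strong-convexity or Lipschitz
gradients. arXiv:1806.00413.

\item \textsc{Kim, Y., Carbonetto, P., Stephens, M. and Anitescu, M. (2020)}. A
fast algorithm for maximum likelihood estimation of mixture proportions using
sequential quadratic programming. {\sl J.\ Comput.\ Graph.\ Statist.} {\bf 29},
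261--273.

\item \textsc{Lindsay, B.G. (1995)}. {\sl Mixture models: theory, geometry and
applications.} Institute of Mathematical Statistics, Hayward.

\item \textsc{Liu, D., Cevher, V. and Tran-Dinh, Q. (2020)}. A Newton
Frank--Wolfe method for constrained self-concordant minimization.
arXiv:2002.07003.

\item \textsc{Nesterov, Yu. and Nemirovskii, A. (1994)}. {\sl Interior-point
polynomial algorithms in convex programming.} SIAM, Philadelphia.

\item \textsc{Polyanskiy, Y. and Sellke, M. (2025)}. Nonparametric MLE for
Gaussian location mixtures: certified computation and generic behavior.
arXiv:2503.20193.

\item \textsc{Powell, M.J.D. (1993)}. On the number of iterations of
Karmarkar's algorithm for linear programming. {\sl Math.\ Programming}
{\bf 62}, 153--197.

\item \textsc{Todd, M.J. and Ye, Y. (1996)}. A lower bound on the number of
iterations of long-step primal-dual linear programming algorithms.
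{\sl Ann.\ Oper.\ Res.} {\bf 62}, 233--252.

\item \textsc{Tran-Dinh, Q., Kyrillidis, A. and Cevher, V. (2015)}. Composite
self-concordant minimization. {\sl J.\ Mach.\ Learn.\ Res.} {\bf 16}, 371--416.

\item \textsc{Wang, Y. (2007)}. On fast computation of the non-parametric
maximum likelihood estimate of a mixing distribution.
{\sl J.\ Roy.\ Statist.\ Soc.\ B} {\bf 69}, 185--198.

\end{list}
\end{document}
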